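# Extension of asymptotically strictly pseudocontractive mappings in the intermediate sense from a convex body to a Hilbert space: the optimal constant and the threshold 1/2

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether an asymptotically $\kappa$-strictly pseudocontractive self-mapping, in the intermediate sense, of a closed convex set $C$ extends to a mapping of the same kind on the ambient Hilbert space $H$. For $\kappa<1/2$, the metric projection gives an extension with constant $\kappa/(1-\kappa)$. Suppose that $\dim H\ge2$, $C\ne H$, and $C$ has an interior point. We prove that this constant is optimal among all extensions, continuous or not. For $\kappa>1/2$ there may be no extension in the class, and for $\kappa=1/2$ there may be no continuous one. If the iterates converge uniformly, an extension with the original constant always exists, but it cannot always be chosen continuous.

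**MSC:** 46C05; 47H09; 47H10; 54C20

**Keywords:** asymptotically strictly pseudocontractive in the intermediate sense; Kirszbraun's theorem; extension; metric projection; Hilbert space

## 1 Introduction

In what follows, $H$ is a real Hilbert space, $C\subset H$ is nonempty, closed and convex, and $P_C$ is the metric projection. We call $C$ a *convex body* if it has an interior point and $C\ne H$; it may be unbounded. We write $F(T)$ for the fixed point set of $T$, $B(x,r)$ for a closed ball, $B_r=B(0,r)$, and $t_+=\max\{t,0\}$. For $\kappa\in[0,1]$, put
$$q_\kappa(u,v)=\|v\|^2-\|u\|^2-\kappa\|u-v\|^2=(1-\kappa)\|v\|^2+2\kappa\langle u,v\rangle-(1+\kappa)\|u\|^2. \tag{1.1}$$
For $\kappa<1$ we use the following notions.

(i) A mapping $f$ from a subset of $H$ into $H$ is *$\kappa$-strictly pseudocontractive* ($\kappa$-SPC) [1] if $q_\kappa(x-y,fx-fy)\le0$ for all $x,y$ in its domain.

(ii) $T:C\to C$ is *asymptotically $\kappa$-SPC in the intermediate sense* [2] if there are nonnegative null sequences $\{\gamma_n\}$ and $\{\tau_n\}$ such that, for all large $n$,
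$$q_\kappa(x-y,T^nx-T^ny)\le\gamma_n\|x-y\|^2+\tau_n,\quad\forall x,y\in C. \tag{1.2}$$
Such a mapping need not be continuous.

(iii) $T$ is *asymptotically $\kappa$-SPC* [3] if (1.2) holds for all $n\ge1$ with $\tau_n=0$.

We denote the class in (ii) by $\mathcal A_\kappa(C)$. The same definition with $\kappa=1$ gives the class $\mathcal A_1(C)$ of asymptotically pseudocontractive mappings in the intermediate sense [4]. These classes increase with $\kappa$.

**Example 1.1** Let $0<\kappa<1$. On $\mathbb R$, put $Tx=x$ for $x\le0$ and $Tx=-\frac{1+\kappa}{1-\kappa}x$ for $x>0$. Then $T^2=T$, and $T$ is $\kappa$-SPC with equality at the pair $0,1$. Hence $T$ belongs to $\mathcal A_\kappa(\mathbb R)$, but to no $\mathcal A_\sigma(\mathbb R)$ with $\sigma<\kappa$.

The convergence theorems of Sahu, Xu and Yao [2], Hu and Cai [5], and Ezeora and Shehu [6] concern self-mappings of $C$. Tianchai [7, Theorem 3.1] added a variational inclusion, whose resolvent need not preserve $C$, and worked with uniformly continuous self-mappings of $H$. Results for self-mappings of $C$ are then presented as special cases [7, Corollaries 3.5–3.7]. They can be proved by repeating the argument inside $C$. Regarding them as special cases, however, raises a question about the mappings themselves.

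**Question** Is every $T\in\mathcal A_\kappa(C)$ the restriction of some $S\in\mathcal A_\sigma(H)$ with $\sigma<1$? How small can $\sigma$ be?

For a single mapping the answer is classical.

**Theorem KV** (Kirszbraun [8], Valentine [9]) *A nonexpansive mapping from a subset of $H$ into $H$ has a nonexpansive extension to $H$.*

Applied to $\kappa I+(1-\kappa)f$, this extends any $\kappa$-SPC mapping $f$ without changing $\kappa$. There are versions that control the range [10, 11], give explicit formulas [12], or respect a group of isometries [13]. They do not answer the question, since extensions of $T,T^2,\dots$ need not be the iterates of one mapping.

The obvious candidate is $TP_C$, whose iterates are $T^nP_C$. The closest result we know is the following case of a composition rule of Bartz, Dao and Phan [14, Proposition 2.5]; see also [15].

**Theorem BDP** *If $f:H\to H$ is $\kappa$-SPC with $\kappa<1/2$, then $fP_C$ is $\frac{\kappa}{1-\kappa}$-SPC.*

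For averaged mappings the composition rule is known to be tight [16], and we borrow from that subject the use of complex multiplications as extremal examples. Tightness of a composition rule says nothing about other extensions. Indeed, for a single mapping Theorem KV removes the loss entirely.

Motivated by these results, we show that for iterates the loss cannot be removed. Theorem 3.1 records the upper bound, by the computation behind Theorem BDP. Our main results are the matching lower bounds, Theorems 3.2 and 3.4, which hold on every convex body in dimension at least two. Theorem 3.3 gives an extension without loss when the iterates converge uniformly. To our knowledge, this extension problem has not been considered before.

## 2 Preliminaries

We need six lemmas. In this section $0\le\kappa<1$ and $L=\frac{1+\kappa}{1-\kappa}$. By (1.1), for each $\sigma\in[0,1]$ the function $q_\sigma(u,\cdot)$ is convex, and it is nonpositive on $B_{\|u\|}$.

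**Lemma 2.1** *A mapping $f$ is $\kappa$-SPC if and only if $\kappa I+(1-\kappa)f$ is nonexpansive. If $q_\kappa(u,v)\le\varepsilon$ with $\varepsilon\ge0$, then*
$$\|v\|\le L\|u\|+\frac{\sqrt\varepsilon}{1-\kappa}. \tag{2.1}$$

*Proof* Both statements follow from the identity
$$(1-\kappa)q_\kappa(u,v)=\|\kappa u+(1-\kappa)v\|^2-\|u\|^2. \tag{2.2}$$
$\square$

The next lemma is proved by Minty's method [11].

**Lemma 2.2** *Let $E\subset H$ be nonempty and $D\subset H$ closed and convex. Every $\kappa$-SPC mapping $f:E\to D$ has a $\kappa$-SPC extension $H\to D$.*

*Proof* By Zorn's lemma, it suffices to extend $f$ to one more point $x$. The sets $\{v\in D:q_\kappa(x-y,v-fy)\le0\}$, $y\in E$, are weakly compact. So it suffices to find a point common to those given by finitely many $y_1,\dots,y_m$.

For convex weights $t_k$, put $\bar y=\sum t_ky_k$ and $\bar v=\sum t_kfy_k$. Since $q_\kappa$ is a quadratic form,
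$$\sum_kt_kq_\kappa(x-y_k,\bar v-fy_k)=q_\kappa(x-\bar y,0)+\frac12\sum_{k,l}t_kt_l\,q_\kappa(y_k-y_l,fy_k-fy_l)\le0.$$
The minimax theorem, applied on the product of $\operatorname{conv}\{fy_k\}$ and the simplex of weights, gives the common point. $\square$

**Lemma 2.3** *Let $D\subset H$ be convex.*

(1) *If every segment in $D$ splits into finitely many subsegments on which $f:D\to H$ is $\kappa$-SPC, then $f$ is $\kappa$-SPC.*

(2) *Let $f_j:D\to H$ be finitely or countably many $\kappa$-SPC mappings. If $f_j$ vanishes outside $A_j$, and $\operatorname{dist}(A_j,A_k)>0$ for $j\ne k$, then $\sum_jf_j$ is $\kappa$-SPC.*

*Proof* Part (1) follows from Lemma 2.1 and the triangle inequality. For a finite family, a short enough segment meets at most one $A_j$, so (1) applies. A countable sum is the pointwise limit of its partial sums. $\square$

**Lemma 2.4** *For $\delta>0$, put $\psi_\delta(u)=\big(1-(\|u\|/\delta)^{1/L}\big)_+$. If $f$ is $\kappa$-SPC on a set containing $0$ and $f(0)=0$, then $\psi_\delta f$ is $\kappa$-SPC on that set.*

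*Proof* Let $\varphi(t)=\min\{1,(t/\delta)^{1/L}\}$, and let $a=\|u\|\ge b=\|v\|$. The function $\varphi$ is nondecreasing, and $\varphi'(t)\le\varphi(t)/(Lt)$ almost everywhere. Hence $Lb(\varphi(a)-\varphi(b))\le\varphi(a)(a-b)$. Also $\|f(v)\|\le Lb$ by (2.1). Therefore
$$\begin{aligned}\psi_\delta(u)f(u)-\psi_\delta(v)f(v)&=(1-\varphi(a))(f(u)-f(v))-(\varphi(a)-\varphi(b))f(v)\\&=(1-\varphi(a))(f(u)-f(v))+\varphi(a)w\end{aligned}$$
for some $w$ with $\|w\|\le\|u-v\|$. Now use the convexity of $q_\kappa(u-v,\cdot)$. $\square$

We also use the nonexpansive mapping
$$\Phi_r=(2P_{B_r}-I)P_{B_{2r}}.$$
It maps $H$ into $B_r$, is the identity on $B_r$, and vanishes where $\|x\|\ge2r$.

A *frame* of $C$ is a triple $(z,d,\nu)$, with $z\in C$ and $d,\nu$ orthonormal, such that
$$\langle x-z,\nu\rangle\le0\quad\forall x\in C,\qquad\operatorname{dist}(z+td,C)=o(|t|)\quad\text{as }t\to0. \tag{2.3}$$
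Given a frame, we identify $\operatorname{span}\{d,\nu\}$ with $\mathbb C$ by $d=1$ and $\nu=i$. We write $[u]=\langle u,d\rangle+i\langle u,\nu\rangle$ for the orthogonal projection onto this plane.

**Lemma 2.5** *Let $C$ be a convex body and $\dim H\ge2$. There are frames $(z_j,d_j,\nu_j)$ and numbers $\delta_j>0$, $j\ge1$, such that $\|d_j-d_1\|\le1/4$ and the balls $B(z_j,\delta_j)$ are at pairwise positive distances.*

*Proof* Take $x_0\notin C$, and put $z_0=P_Cx_0$ and $\nu_0=x_0-z_0$. The half-space $W=\{x:\langle x-z_0,\nu_0\rangle>0\}$ misses $C$. If $P_C$ were constant on $W$, we would have $\langle y-z_0,v+t\nu_0\rangle\le0$ for all $y\in C$, $v\perp\nu_0$ and $t>0$. This would put $C$ in the line $z_0+\mathbb R\nu_0$, which is impossible.

Hence there is a segment $x(t)$, $0\le t\le1$, in $W$ such that $c(t)=P_Cx(t)$ is nonconstant. A Lipschitz curve in a Hilbert space is differentiable almost everywhere and is the integral of its derivative [17, Chapter 5]. So the set $E$ of $t\in(0,1)$ at which $c'(t)$ exists and is nonzero has positive measure. For $t\in E$, put
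$$z=c(t),\qquad d=\frac{c'(t)}{\|c'(t)\|},\qquad\nu=\frac{x(t)-z}{\|x(t)-z\|}.$$
Then (2.3) holds. Moreover $d\perp\nu$, because $\langle c(\cdot),\nu\rangle$ has a maximum at $t$.

Each $t\in E$ is isolated in its level set of $c$, so $c(E)$ is uncountable. All the vectors $d$ lie in a separable subspace. Thus infinitely many distinct points $z$ have their vectors $d$ in one ball of radius $1/8$. Finally, every infinite subset of a metric space contains a sequence of centers of pairwise disjoint balls. Halving the radii finishes the proof. $\square$

For $0<\theta<\pi/2$, define
$$\lambda=\frac{\sqrt{1-\kappa^2\sin^2\theta}-\kappa\cos\theta}{1-\kappa},\qquad\mu=\lambda e^{i\theta}.$$
Then $\lambda>0$, $\lambda=1+O(\theta^2)$ as $\theta\to0$, and
$$q_\kappa(1,\mu)=(1-\kappa)\lambda^2+2\kappa\lambda\cos\theta-(1+\kappa)=0. \tag{2.4}$$

**Lemma 2.6** *Let $0<\kappa<1$, $0\le\sigma\le1$ and $\sigma<\frac\kappa{1-\kappa}$. For all sufficiently small $\theta>0$,*
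$$q_\sigma\big(s+i,\ \mu(s-i\beta)\big)>0\quad\text{whenever }\beta\ge0\text{ and }s=\frac{1+\beta}{\kappa\theta}. \tag{2.5}$$

*Proof* By (2.4), $q_\sigma(1,\mu)=(\kappa-\sigma)|1-\mu|^2$. Expanding by (1.1), the left side of (2.5) equals
$$(\kappa-\sigma)|1-\mu|^2s^2+2\sigma\lambda s(1+\beta)\sin\theta+(1-\sigma)\lambda^2\beta^2-2\sigma\lambda\beta\cos\theta-1-\sigma.$$
Divide by $(1+\beta)^2$ and let $\theta\to0$. Since $|1-\mu|/\theta\to1$, the quotient converges, uniformly in $\beta\ge0$, to
$$\frac{\kappa-\sigma}{\kappa^2}+\frac{2\sigma}\kappa+1-\sigma-\frac2{1+\beta}\ \ge\ \frac{(1-\kappa)\big(\kappa-(1-\kappa)\sigma\big)}{\kappa^2}>0.\qquad\square$$

## 3 Main results

An *extension* of $T:C\to C$ is any mapping $S:H\to H$ that agrees with $T$ on $C$.

**Theorem 3.1** *Let $0\le\kappa<1$, $T\in\mathcal A_\kappa(C)$ and $S=TP_C$. Then $S$ is an extension of $T$ with $F(S)=F(T)$, and the following statements hold.*

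(1) *If $\kappa\le1/2$, then $S\in\mathcal A_{\kappa/(1-\kappa)}(H)$, with the same $\gamma_n$ and $\tau_n$ for each $n$.*

(2) *If $C$ is an affine subspace or lies in a line, then $S\in\mathcal A_\kappa(H)$.*

*Proof* Since $S(H)\subset C$, we have $F(S)=F(T)$ and $S^n=T^nP_C$. Put $u=x-y$, $w=P_Cx-P_Cy$ and $v=S^nx-S^ny$. Then
$$\|w\|^2+\|u-w\|^2\le\|u\|^2,\qquad q_\kappa(w,v)\le\gamma_n\|u\|^2+\tau_n.$$
Young's inequality gives $\kappa\|w-v\|^2\le\frac\kappa{1-\kappa}\|u-v\|^2+\|u-w\|^2$. Hence $q_{\kappa/(1-\kappa)}(u,v)\le q_\kappa(w,v)$, which proves (1).

If $C$ is affine, then $u-w\perp w-v$, and so $q_\kappa(u,v)\le q_\kappa(w,v)$.

If $C$ lies in a line, the affine case reduces the problem to $H=\mathbb R$. After interchanging $x$ and $y$ if necessary, $0\le w\le u$. For $v\le u$,
$$q_\kappa(u,v)-q_\kappa(w,v)=(u-w)\big(2\kappa v-(1+\kappa)(u+w)\big)\le0.$$
For $v>u$,
$$q_\kappa(u,v)=(v-u)\big((1-\kappa)v+(1+\kappa)u\big)\le2v(v-w)\le\frac2{1-\kappa}q_\kappa(w,v).$$
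This proves (2). $\square$

We now show that the constant in (1) cannot be lowered by choosing another extension.

**Theorem 3.2** *Let $C$ be a convex body and $\dim H\ge2$. Let $0<\kappa<1$, $0\le\sigma\le1$ and $\sigma<\frac\kappa{1-\kappa}$. There is a mapping $T:C\to C$, with exactly one fixed point and with every iterate $\kappa$-SPC, such that*

(1) *no extension of $T$ belongs to $\mathcal A_{\sigma'}(H)$ with $\sigma'\le\sigma$ and $\sigma'<1$;*

(2) *no continuous extension of $T$ belongs to $\mathcal A_\sigma(H)$.*

*In particular, for $\kappa>1/2$ one may take $\sigma=1$. Then no extension of $T$ is asymptotically strictly pseudocontractive in the intermediate sense.*

*Proof* First, we construct $T$. After a translation, $B_{3r}\subset C$ for some $r>0$. Fix a frame $(z,d,\nu)$; by (2.3), $\|z\|\ge3r$. Choose an integer $m\ge3$ so large that (2.5) holds for $\theta=\pi/m$.

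Let $M\subset B_r$ be a closed, filled regular $m$-gon in the half-plane $\{\mu\zeta:\operatorname{Im}\zeta\le0\}$, with $0$ as the midpoint of one side. Let $U$ be the rotation of $\mathbb C$ by $2\theta$ about the center of $M$. Then $U(M)=M$. Choose $0<\delta\le r/2$ such that $\mu\zeta\in M$ whenever $|\zeta|\le\delta$ and $\operatorname{Im}\zeta\le0$. For $x\in C$, define
$$\rho(x)=P_M\Phi_r(x)+\psi_\delta(x-z)\,\mu[x-z],\qquad Tx=U\rho(x). \tag{3.1}$$
The two terms of $\rho$ vanish outside $B_{2r}$ and $B(z,\delta)$, respectively, and these balls are at positive distance. By (2.3), $\rho(C)\subset M$. Also, $\rho$ is the identity on $M$. Hence $T^n=U^n\rho$ for $n\ge1$, and the center of $M$ is the only fixed point of $T$.

Next, we check that $T^n$ is $\kappa$-SPC. It differs from $e^{2in\theta}\rho$ by a constant. Since $\cos((2n+1)\theta)\le\cos\theta$, (2.4) gives
$$q_\kappa\big(u,e^{2in\theta}\mu[u]\big)=\big((1-\kappa)\lambda^2+2\kappa\lambda\cos((2n+1)\theta)\big)|[u]|^2-(1+\kappa)\|u\|^2\le0.$$
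Thus the second term of $e^{2in\theta}\rho$ is $\kappa$-SPC by Lemma 2.4. The first term is nonexpansive, so Lemma 2.3(2) applies.

Now suppose that $S$ is an extension violating (1) or (2). In either case $S\in\mathcal A_\sigma(H)$. Put $x_h=z+h\nu$. We claim that, for small $h>0$, the orbit of $x_h$ under $S$ enters $C$. Recall that $S^nz=T^nz\in B_r$ for $n\ge1$. If $S$ is continuous, then $Sx_h\in B_{3r}$ for small $h$. If $S\in\mathcal A_{\sigma'}(H)$ with $\sigma'<1$, then (2.1) gives
$$\limsup_{n\to\infty}\|S^nx_h-T^nz\|\le\frac{1+\sigma'}{1-\sigma'}\,h<2r$$
for small $h$. This proves the claim.

One step after entering $C$, the orbit lies in $M$, and from then on it is moved by $U$. So there is $w_h\in M$ with $S^nx_h=U^nw_h$ for all large $n$. Apply (1.2) for $S$ to $x_h$ and $y\in C$. The left side is eventually $m$-periodic in $n$, and the right side tends to zero. Therefore
$$q_\sigma\big(x_h-y,\ e^{2in\theta}(w_h-\rho(y))\big)\le0,\quad\forall y\in C,\ n\in\mathbb Z. \tag{3.2}$$

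Finally, we let $h\to0$. Write $w_h=h\mu\omega_h$, so that $\operatorname{Im}\omega_h\le0$. Taking $y=z$ in (3.2) and using $q_1\le q_\sigma$, we get $\langle i,e^{2in\theta}\mu\omega_h\rangle\le1$ for all $n$. As $m\ge3$, these inequalities confine $\omega_h$ to a fixed bounded polygon. Along a sequence $h\to0$, we thus have $\omega_h\to\omega$ with $\beta:=-\operatorname{Im}\omega\ge0$.

For $s\in\mathbb R$, put $y_h=P_C(z-hsd)$. By (2.3) and (3.1),
$$(x_h-y_h)/h\to s+i,\qquad\rho(y_h)/h\to-\mu s.$$
Divide (3.2) by $h^2$ and take $n=0$ and $n=-1$. In the limit,
$$q_\sigma\big(s+i,\mu(s+\omega)\big)\le0,\qquad q_\sigma\big(s+i,\bar\mu(s+\omega)\big)\le0,\qquad\forall s\in\mathbb R.$$
In the second inequality, replace $s$ by $-s$ and apply the isometry $\zeta\mapsto-\bar\zeta$ to both arguments. This gives $q_\sigma(s+i,\mu(s-\bar\omega))\le0$. Averaging with the first inequality and using convexity, we obtain
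$$q_\sigma\big(s+i,\mu(s-i\beta)\big)\le0,\quad\forall s\in\mathbb R.$$
This contradicts (2.5). $\square$

That proof compares two different subsequential limits of $\{T^n\}$. The obstruction disappears when the iterates converge uniformly, as they do in all three examples of [7].

**Theorem 3.3** *Let $C$ be any nonempty closed convex set, $0\le\kappa<1$ and $T\in\mathcal A_\kappa(C)$. If $\{T^n\}$ converges uniformly on $C$, then $T$ has a possibly discontinuous extension $S\in\mathcal A_\kappa(H)$ with $F(S)=F(T)$.*

*Proof* Let $\rho=\lim T^n$. By (1.2), $\rho:C\to C$ is $\kappa$-SPC, and hence continuous. Since $\rho T^n=\rho$, we get $\rho^2=\rho$. Thus $D=\rho(C)$ is the fixed point set of the nonexpansive mapping $\kappa I+(1-\kappa)\rho$, and so it is closed and convex. By Lemma 2.2, $\rho$ has a $\kappa$-SPC extension $R:H\to D$. Define
$$Sx=\begin{cases}Tx,&x\in C,\\ Rx,&x\notin C.\end{cases}$$
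As $S(H)\subset C$, we have $F(S)=F(T)$. For $x\notin C$, we have $S^nx=T^{n-1}Rx\to\rho Rx=Rx$, uniformly in $x$. Hence $\varepsilon_n=\sup_{x\in H}\|S^nx-Rx\|\to0$. By Lemma 2.1,
$$\|\kappa(x-y)+(1-\kappa)(S^nx-S^ny)\|\le\|x-y\|+2(1-\kappa)\varepsilon_n.$$
It follows from (2.2) that
$$q_\kappa(x-y,S^nx-S^ny)\le4\varepsilon_n\|x-y\|+4\varepsilon_n^2\le2\varepsilon_n\|x-y\|^2+2\varepsilon_n+4\varepsilon_n^2.\qquad\square$$

If the extension must be continuous, the full loss returns, even when $T^3=T^2$. Moreover, a single mapping now attains it.

**Theorem 3.4** *Let $C$ be a convex body, $\dim H\ge2$ and $0<\kappa<1$. There is a Lipschitz mapping $T:C\to C$ such that*

(1) *$T^3=T^2$, the mapping $T^2$ is $\kappa$-SPC, and $F(T)$ is a closed ball; in particular, $T$ is asymptotically $\kappa$-SPC;*

(2) *if $0\le\sigma\le1$ and $T$ has a continuous extension in $\mathcal A_\sigma(H)$, then $\sigma\ge\frac\kappa{1-\kappa}$.*

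*Proof* As before, assume $B_{3r}\subset C$. Put $\varepsilon=r/8$ and $L=\frac{1+\kappa}{1-\kappa}$. Take the frames and radii of Lemma 2.5, decreasing the radii so that $\delta_j\le\varepsilon/(2L)$. Choose angles $\theta_j\in(0,1/4]$ tending to zero.

First, we construct a mapping near each $z_j$. Use the $j$th frame and $\theta=\theta_j$, and put
$$a=\frac{\kappa\sin\theta}{(1-\kappa)\lambda+\kappa\cos\theta}>0.$$
On the half-space where $[u]=s+it$ with $t\le0$, define
$$f_j(u)=(s+at)_+\,\bar\mu-(-s+at)_+\,\mu. \tag{3.3}$$
By (2.4) and the choice of $a$, the coefficients of $s^2$ and $st$ vanish in the expansion of $q_\kappa(s+it,(s+at)\bar\mu)$. Consequently,
$$q_\kappa\big(u,(s+at)\bar\mu\big)\le\big((1-\kappa)\lambda^2a^2-2\kappa\lambda a\sin\theta-1-\kappa\big)t^2\le0,$$
where the last step uses $(1-\kappa)\lambda a\le\kappa\sin\theta$. So the linear mapping $u\mapsto(s+at)\bar\mu$ is $\kappa$-SPC. By reflection, so is $u\mapsto(s-at)\mu$. The half-space is covered by three closed convex sets on which $f_j$ equals one of these two mappings or zero. Hence $f_j$ is $\kappa$-SPC by Lemma 2.3(1).

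By Lemmas 2.4 and 2.3(2), the mapping
$$g(x)=\sum_j\psi_{\delta_j}(x-z_j)f_j(x-z_j),\quad x\in C,$$
is $\kappa$-SPC. By (2.1), $\|g(x)\|\le\varepsilon/2$.

Next, we locate the values of $g$. Consider the double cone
$$Z=\{\alpha d_1+v:\ \alpha\in\mathbb R,\ v\perp d_1,\ \|v\|\le|\alpha|\}.$$
Every value of $f_j$ is a multiple of a unit vector within distance $\theta_j+1/4\le1/2$ of $d_1$. Thus $g(C)\subset Z$. Also,
$$|\langle\omega,d_j\rangle|\ge\Big(\frac1{\sqrt2}-\frac14\Big)\|\omega\|\ge\frac13\|\omega\|,\quad\forall\omega\in Z,\ j\ge1. \tag{3.4}$$
For $v\perp d_1$, put $\Gamma(\alpha d_1+v)=\alpha d_1+P_{B_{|\alpha|}}v$. This is a retraction of $H$ onto $Z$. It is $2$-Lipschitz, because
$$\|P_{B_{|\alpha|}}v-P_{B_{|\alpha'|}}v'\|\le\|v-v'\|+|\alpha-\alpha'|.$$

Next, we define $T$. Fix $b\in H$ with $\|b\|=5\varepsilon$, and put
$$N(x)=\Phi_\varepsilon(x)+\tfrac12\Gamma\Phi_\varepsilon(x-b).$$
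By Lemma 2.3(2) with $\kappa=0$, $N$ is nonexpansive. It maps $H$ into $B_\varepsilon$, is the identity on $B_\varepsilon$, and vanishes outside $B_{7\varepsilon}$. Moreover,
$$N(b+v)=\tfrac12\Gamma(v)\in Z\quad\text{for }\|v\|\le\varepsilon. \tag{3.5}$$
Let $\chi(x)=\min\{1,(\|x\|/r-1)_+\}$, and define the Lipschitz mapping
$$Tx=N(x)+\chi(x)b+2g(x),\quad x\in C.$$
It equals $N(x)$ for $\|x\|\le r$, equals $\chi(x)b$ for $r\le\|x\|\le2r$, and equals $b+2g(x)$ for $\|x\|\ge2r$. Hence $T(C)\subset B_r\subset C$ and $T^2=NT$. Using (3.5) and $N(0)=N(b)=0$, we find
$$T^2x=N(x)+N(\chi(x)b)+g(x).$$
The first two terms are nonexpansive. The three terms vanish outside $B_{7\varepsilon}$, $\{r\le\|x\|\le2r\}$ and $\{\|x\|\ge5r/2\}$, respectively. So $T^2$ is $\kappa$-SPC by Lemma 2.3(2). Its range lies in $B_\varepsilon$, where $T$ is the identity. Thus $T^3=T^2$ and $F(T)=B_\varepsilon$, which proves (1).

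Finally, suppose that $S\in\mathcal A_\sigma(H)$ is a continuous extension with $\sigma<\frac\kappa{1-\kappa}$. Fix $j$ so large that $\theta=\theta_j$ satisfies (2.5) and
$$\big|(1-\sigma)\mu+\sigma(1+i\kappa\theta)-1\big|<\tfrac13. \tag{3.6}$$
Use the $j$th frame, and put $x_h=z_j+h\nu_j$ for $h>0$. As $h\to0$, we have $Sx_h\to Tz_j=b$. By (3.5), for small $h$ the point $S^2x_h$ lies in $Z\cap B_\varepsilon$, and so it is fixed by $S$. Write $S^2x_h=h\omega_h$, with $\omega_h\in Z$. Letting $n\to\infty$ in (1.2) for $S$ gives
$$q_\sigma(x_h-y,\ h\omega_h-T^2y)\le0,\quad\forall y\in C. \tag{3.7}$$

Assume first that $\langle\omega_h,d_j\rangle\ge0$ along a sequence $h\to0$. Put $s=1/(\kappa\theta)$ and $y_h=P_C(z_j-hsd_j)$. By (2.3) and (3.3),
$$u_h:=(x_h-y_h)/h\to s+i,\qquad v_h:=-T^2y_h/h\to s\mu.$$
By (3.6), the vector $s^{-1}((1-\sigma)v_h+\sigma u_h)$ is eventually within $1/3$ of $d_j$. By (3.4), its inner product with $\omega_h$ is then nonnegative. Therefore (3.7) yields
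$$\begin{aligned}0&\ge q_\sigma(u_h,v_h+\omega_h)\\&=q_\sigma(u_h,v_h)+2\langle(1-\sigma)v_h+\sigma u_h,\omega_h\rangle+(1-\sigma)\|\omega_h\|^2\ \ge\ q_\sigma(u_h,v_h).\end{aligned}$$
In the limit, $q_\sigma(s+i,s\mu)\le0$. This contradicts (2.5) with $\beta=0$.

Otherwise, $\langle\omega_h,d_j\rangle<0$ for all small $h$. The same argument, with $y_h=P_C(z_j+hsd_j)$ and with $-d_j$ in place of $d_j$, gives $q_\sigma(-s+i,-s\bar\mu)\le0$. The isometry $\zeta\mapsto-\bar\zeta$ turns this into the same contradiction. $\square$

We can now answer the question for the class used in [7].

**Corollary 3.5** *Let $C$ be a convex body, $\dim H\ge2$ and $0\le\kappa<1$. The following are equivalent.*

(1) *$\kappa<1/2$.*

(2) *Every uniformly continuous $T\in\mathcal A_\kappa(C)$ has a uniformly continuous extension in $\mathcal A_\sigma(H)$ for some $\sigma<1$.*

(3) *Every asymptotically $\kappa$-SPC self-mapping of $C$ has an asymptotically $\sigma$-SPC extension for some $\sigma<1$.*

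*When these hold, the least $\sigma$ that serves all $T$ in (2), or in (3), is $\frac\kappa{1-\kappa}$.*

*Proof* If $\kappa<1/2$, apply Theorem 3.1(1); composition with $P_C$ preserves uniform continuity. For $\kappa>0$, the mapping of Theorem 3.4 belongs to both classes. The extensions in (3) are continuous by (2.1). Hence (2) and (3) each force $\frac\kappa{1-\kappa}\le\sigma<1$. $\square$

**Remark 3.6**

1. In Theorem 3.2, each iterate separately has a $\kappa$-SPC extension to $H$, by Lemma 2.2. The loss comes from requiring the extensions to be iterates of one mapping.

2. For $1/2\le\kappa<1$, the mapping of Theorem 3.4 has an extension in $\mathcal A_\kappa(H)$ by Theorem 3.3. Yet every extension in $\bigcup_{\sigma<1}\mathcal A_\sigma(H)$ is discontinuous. Thus the discontinuous mappings admitted by the intermediate sense can be unavoidable, even when the given mapping is Lipschitz.

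3. Both lower bounds use an interior point of $C$ in $H$. They make no claim about sets with empty interior, or about extensions to a strictly larger Hilbert space. At $\kappa=1/2$, the proof that a single mapping excludes all $\sigma<1$ covers continuous extensions only.

## 4 Applications

The obstruction concerns arbitrary pairs of points. It is absent when one of the two points is fixed. Let $T$ satisfy (1.2), and let $p\in F(T)$, $x\in H$ and $y=P_Cx$. Since $p,T^ny\in C$, we have $\|y-p\|\le\|x-p\|$ and $\|y-T^ny\|\le\|x-T^ny\|$. Hence
$$q_\kappa(x-p,\ T^nP_Cx-p)\le\gamma_n\|x-p\|^2+\tau_n. \tag{4.1}$$
So the standard shrinking projection argument [7, 18] can still be run on all of $H$, even for mappings that have no extension in the class.

**Theorem 4.1** *For $k\ge1$, let $C_k\subset H$ be closed and convex. Let $T_k:C_k\to C_k$ be continuous and satisfy (1.2) for all $n$, with a constant $\kappa_k<1$ and null sequences $\{\gamma_{n,k}\}_n$ and $\{\tau_{n,k}\}_n$. Assume that $\Omega=\bigcap_kF(T_k)$ is nonempty and bounded. Choose $0<\alpha_k\le1-\kappa_k$, $x_1\in H$ and $D_1=H$, and define*
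$$\begin{cases}y_{n,k}=(1-\alpha_k)x_n+\alpha_kT_k^nP_{C_k}x_n,\\ D_{n+1}=\{v\in D_n:\|y_{n,k}-v\|^2\le\|x_n-v\|^2+\gamma_{n,k}\Delta_n^2+\tau_{n,k}\ \ \forall k\},\\ x_{n+1}=P_{D_{n+1}}x_1,\end{cases}$$
*where $\Delta_n=\sup_{p\in\Omega}\|x_n-p\|$. Then $\{x_n\}$ converges strongly to the point of $\Omega$ nearest to $x_1$.*

*Proof* The sets $D_n$ are closed, convex and decreasing. For $p\in\Omega$, (4.1) gives
$$\|y_{n,k}-p\|^2\le\|x_n-p\|^2+\alpha_k(\gamma_{n,k}\Delta_n^2+\tau_{n,k})-\alpha_k(1-\alpha_k-\kappa_k)\|x_n-T_k^nP_{C_k}x_n\|^2.$$
Thus $\Omega\subset D_n$ for all $n$, and $\{x_n\}$ is well defined and bounded. For $l\ge n$,
$$\|x_l-x_n\|^2\le\|x_l-x_1\|^2-\|x_n-x_1\|^2.$$
Hence $\{x_n\}$ converges, and its limit $w$ is the projection of $x_1$ onto $\bigcap_nD_n\supset\Omega$.

It remains to show that $w\in\Omega$. Since $x_{n+1}\in D_{n+1}$, we have $y_{n,k}\to w$, and so $T_k^nP_{C_k}x_n\to w$. It follows that $w\in C_k$ and $P_{C_k}x_n\to w$. By (2.1), $T_k^nw\to w$. The continuity of $T_k$ now gives $T_kw=w$. $\square$
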